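\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\cS{{\mathcal S}}
\def\cG{{\mathcal G}}
\def\one{{\bf 1}}
\def\Pol{{\rm Pol}}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\begin{document}

\title{Almost Everywhere Phase Retrieval from Multiple-Window Short-Time Fourier Measurements under a Rank Condition or with Unit Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we decide in two settings when the magnitudes of a multiple-window short-time Fourier transform on $\ZZ_N$ determine almost every signal up to a global phase. First, for any separation parameter and any windows satisfying the rank condition of Li, Cheng, Han, Sun and Shi, almost every signal with a given support is determined if and only if the support graph is connected and has no block of an explicit exceptional form. Hence, under the rank condition, their necessary condition is sufficient for almost every signal when the windows have length at most $N-N/p$, where $p$ is the least prime factor of $N$. This length is sharp. Second, for unit separation and $N\ge 3$, we classify all families of nonzero windows. In particular, a single window then determines almost every signal if and only if it is not an eigenvector of a nontrivial time-frequency shift.
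\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal when only the magnitudes of its linear measurements are recorded, as happens in ptychography and in speech processing. In this paper, signals and windows are complex functions on $\ZZ_N=\ZZ/N\ZZ$, $N\ge2$. Given a family ${\bf W}=\{w_r\}_{r=1}^R$ of nonzero windows and a separation parameter $L$ dividing $N$, the multiple-window short-time Fourier transform (STFT) of a signal $x$ is
$$X_{w_r}(Lm,k)=\frac1N\sum_{n=0}^{N-1}x(n)w_r(Lm-n)e^{-2\pi ikn/N}.$$
We call $x$ \emph{retrievable} if, among all signals in $\CC^N$, it is determined up to a global phase by
\begin{equation}\label{data}
|X_{w_r}(Lm,k)|,\quad 1\le r\le R,\ 0\le m\le N/L-1,\ 0\le k\le N-1 .
\end{equation}
We call the functions $g(n)=\overline{w_r(Lm-n)}$ the \emph{sections} of ${\bf W}$. The supporting length $l(w)$ is the least number of points in a cyclic interval outside of which $w$ vanishes.

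For $V\subset\ZZ_N$, let $\cG(V)$ be the graph on $V$ in which distinct $n,n'$ are adjacent if $g(n)g(n')\ne0$ for some section $g$. Li, Cheng, Han, Sun and Shi \cite[Theorem II.1]{li} proved that a signal with support $V$ can be retrievable only if $\cG(V)$ is connected. Their sufficient condition \cite[Theorem III.1]{li} is connectivity of the subgraph $\tilde\cG(V)$ that joins only the two ends of each section. It requires $l(w_r)\le N/2$ and a rank condition, which after a discrete Fourier transform reads
\begin{equation}\label{rank}
\text{the vectors } \big(|g(n)|^2\big)_{n\in\ZZ_N}, \text{ where } g \text{ is a section, span } \RR^N .
\end{equation}
The two conditions are far apart: $\cG(V)$ can be complete while $\tilde\cG(V)$ has no edge. In Section \ref{graph.section}, we find how far the sufficient condition can be improved when a null set of signals is discarded. Theorem \ref{graph.thm} gives a necessary and sufficient condition on $\cG(V)$ for every $L$, every $V$, and windows of any length satisfying \eqref{rank}. It reduces to connectivity when $l(w_r)\le N-N/p$, where $p$ is the least prime factor of $N$. Examples show that this length cannot be increased, and that the null set can have real codimension one.

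Earlier uniqueness results that we know of restrict the window. For $L=1$, the results in \cite{eldar,bojarovska,bartusel23,bartusel26} recover all signals in a class under assumptions on the support of the window or on the zeros of its ambiguity function. Almost every signal is recovered in \cite{jaganathan} for overlapping windows that have no zeros on a supporting interval of length at most $N/2$, and in \cite{bendory} for generic windows. The result closest to Theorem \ref{graph.thm} is \cite[Corollary 3.5]{beinert}: almost every signal on an interval is determined by its magnitudes and its oversampled Fourier magnitudes. The proofs in \cite{jaganathan,beinert} factor an autocorrelation polynomial, which the measurements \eqref{data} no longer provide when windows are long. In Section \ref{unit.section}, we take $L=1$ and $N\ge3$, and we drop all assumptions on the windows, including \eqref{rank}. Theorem \ref{unit.thm} lists the families that fail to determine almost every signal in $\CC^N$. When $N$ is an odd prime, the only single windows that fail are the impulses and the chirps.

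Both theorems rest on a sufficient condition for a given frame to determine almost every signal, Lemma \ref{frame.lem}, which is proved in Section \ref{lemma.section}. It is known that $2d$ generic vectors in $\CC^d$ have this property \cite{balan,huang} and that $2d-1$ vectors never do \cite{xu}, but our frames are not generic. Several ideas are borrowed from rigidity theory. The stress certificate is due to Connelly \cite{connelly}, and the plan of examining the kernel of a generic positive semidefinite stress comes from \cite{cgt}. The hypotheses of the lemma resemble the conditions of Jackson and Jord\'an \cite{jackson} for global rigidity in the plane. Our main external tool is Ghezzi's extension \cite{ghezzi} of Green's strong Castelnuovo lemma \cite{green}.

Notation: $A^*$ is the conjugate transpose of $A$, and $\delta_n$ is the unit impulse at $n$. Products, quotients and functions of vectors are taken componentwise. The time-frequency shifts are $\pi(m,k)x(n)=e^{2\pi ikn/N}x(n-m)$, $(m,k)\in\ZZ_N^2$, and $g_k=\pi(0,k)g$ are the modulations of $g$. For signals with support $V$, ``almost every'' and ``almost no'' refer to Lebesgue measure on $\CC^V$.

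\section{A Necessary and Sufficient Condition on the Support Graph}\label{graph.section}

A \emph{block} of $\cG(V)$ is a maximal set $B\subset V$, $|B|\ge2$, whose induced subgraph is connected and stays connected when any one vertex is deleted. A section is \emph{active} on $B$ if it is nonzero at two or more points of $B$. We call $B$ a \emph{Pauli block} if one of the following holds:
\begin{itemize}
\item[(P1)] $B$ is a coset of a subgroup of $\ZZ_N$, and the restrictions to $B$ of the active sections coincide up to scalar multiples and modulations.
\item[(P2)] $B=\{n,n+N/2\}$, and the numbers $g(n)\overline{g(n+N/2)}$, where $g$ is a section, are real multiples of one complex number.
\end{itemize}

\begin{theorem}\label{graph.thm}
Let $L$ divide $N$, let ${\bf W}$ satisfy \eqref{rank}, and let $\emptyset\ne V\subset\ZZ_N$. If $\cG(V)$ is connected and has no Pauli block, then almost every signal with support $V$ is retrievable. Otherwise almost no signal with support $V$ is retrievable.
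\end{theorem}

A section that is active on a Pauli block is nonzero on the whole block. A cyclic interval containing a coset of order $s\ge2$ has at least $N-N/s+1$ points. This gives the following partial converse to \cite[Theorem II.1]{li}.

\begin{corollary}\label{length.cor}
Let $p$ be the least prime factor of $N$. Assume \eqref{rank} and $l(w_r)\le N-N/p$ for all $r$. Then almost every signal with support $V\neq\emptyset$ is retrievable if and only if $\cG(V)$ is connected.
\end{corollary}

Since $N-N/p\ge N/2$, this covers all windows allowed in \cite[Theorem III.1]{li}. For $L=1$, the window $\delta_0$ together with the constant window gives the discrete Pauli problem, which explains our terminology.

\begin{corollary}
Let $V\subset\ZZ_N$, $|V|\ge2$. Almost every signal with support $V$ is determined, up to a global phase, by its magnitudes and those of its $N$-point discrete Fourier transform if and only if $V$ is not a coset of a subgroup.
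\end{corollary}

\begin{remark}{\rm
Corollary \ref{length.cor} is sharp in two respects.

(a) For any $L$, take the windows $\delta_0,\ldots,\delta_{L-1}$ and the indicator of the subgroup $K$ of order $p$, which has length $N-N/p+1$. Then \eqref{rank} holds and $\cG(K)$ is complete, but $K$ is a Pauli block.

(b) Let $L=N\ge6$, and let the sections be all impulses and the indicator of $V=\{0,1,2\}$. Then the hypotheses of the corollary hold and $\cG(V)$ is complete. If $x$ has support $V$ and $|x(0)|=|x(2)|$, then $\overline{x(2-\cdot)}$ has the same measurements as $x$. It is a multiple of $x$ only if $x(0)x(2)/x(1)^2>0$. So the exceptional signals form a set of real codimension one.}
\end{remark}

The proof of Theorem \ref{graph.thm} uses two lemmas about a finite set $\Phi=\{\phi_1,\ldots,\phi_M\}$ of nonzero vectors in $\CC^d$, $d\ge2$. We always identify proportional vectors, so that the $\phi_j$ are pairwise nonproportional. We say that $\Phi$ \emph{determines} $x$ if the numbers $|\phi_j^*x|$ determine $x$ up to a global phase. This depends on $\Phi$ only through
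$$\cS(\Phi)={\rm span}_\RR\{\phi\phi^*:\ \phi\in\Phi\}.$$
The first lemma follows from \cite[Theorem 1.2]{xu}. We recall its short proof, cf. \cite{ght}.

\begin{lemma}\label{count.lem}
If $I\in\cS(\Phi)$ and $\dim\cS(\Phi)\le2d-1$, then $\Phi$ determines almost no $x\in\CC^d$.
\end{lemma}

\begin{proof}
Let $I,S_1,\ldots,S_{2d-2}$ span $\cS(\Phi)$, and consider the real analytic map $[x]\mapsto(x^*S_jx/x^*x)_j$ from $\CC\PP^{d-1}$ to $\RR^{2d-2}$. Its differential attains its largest rank outside a null set. If that rank is below $2d-2$, the fibers there have positive dimension. Otherwise, a regular point that is alone in its fiber would give a regular value with one preimage. A value outside the compact image has none, which contradicts invariance of the degree modulo $2$.
\end{proof}

\begin{lemma}\label{frame.lem}
The set $\Phi$ determines almost every $x\in\CC^d$ if the following conditions hold:
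\begin{itemize}
\item[(i)] $M\ge2d+1$.
\item[(ii)] $\Phi$ is not contained in the union of two proper subspaces $U_1,U_2$ with $\dim U_1+\dim U_2\le d+1$.
\item[(iii)] $\cS(P)\cap\cS(Q)\ne\{0\}$ for every partition of $\Phi$ into nonempty sets $P,Q$.
\item[(iv)] No antilinear bijection of $\CC^d$ has every $\phi_j$ as an eigenvector.
\end{itemize}
\end{lemma}

We defer the proof of Lemma \ref{frame.lem} to Section \ref{lemma.section} and first apply it.

\begin{proof}[Proof of Theorem \ref{graph.thm}]
If $\cG(V)$ is disconnected, no signal with support $V$ is retrievable by \cite[Theorem II.1]{li}. The measurements \eqref{data} are the numbers $|g_k^*x|/N$, and
\begin{equation}\label{parseval}
\sum_{k=0}^{N-1}g_kg_k^*=N\sum_n|g(n)|^2\delta_n\delta_n^* .
\end{equation}
By \eqref{rank}, they therefore determine $|x|$. This settles the case $|V|=1$, so let $\cG(V)$ be connected and $|V|\ge2$.

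For a block $B$, let $\Phi_B\subset\CC^B$ consist of the $\delta_n$, $n\in B$, and the restrictions of all modulations of the sections active on $B$. The points of $V$ at which a section is nonzero form a clique, and a clique with at least two vertices lies in exactly one block. Hence, if $x$ has support $V$, then $y$ has the same measurements as $x$ exactly when $y$ vanishes outside $V$ and $|\phi^*y|_B|=|\phi^*x|_B|$ for all blocks $B$ and all $\phi\in\Phi_B$.

It follows that $x$ is retrievable if and only if each $\Phi_B$ determines $x|_B$. Indeed, in that case $y/x$ is constant on each block, and hence on $V$. Conversely, let $y_B$ be an inequivalent solution on a block $B$. Deleting the edges within $B$ leaves one component for each $n\in B$, and every other block lies in one component. Multiplying $x$ by $y_B(n)/x(n)$ on the component of $n$ gives an inequivalent solution on $V$.

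In case (P1), $\Phi_B$ has at most $2|B|$ elements and satisfies the relation \eqref{parseval}. In case (P2), $\dim\cS(\Phi_B)\le3$. So Lemma \ref{count.lem} applies to every Pauli block. It remains to check (i)--(iv) for $\Phi_B$ when $B$ is not a Pauli block. From now on sections are restricted to $B$.

(i) Choose one active section from each class modulo scalars and modulations, and let $S_1,\ldots,S_s$ be their supports. The number of vectors contributed by the $j$-th class is the order of the subgroup generated by $S_j-S_j$. This is at least $|S_j|$, with equality only if $S_j$ is a coset. Since $B$ is connected, $\sum_j|S_j|\ge|B|+s-1$. Thus $|\Phi_B|\ge2|B|+1$ unless $s=1$ and $B$ is a coset, which is (P1).

(ii) Suppose that $U_1,U_2$ violate (ii). Distributing the impulses, we split $B$ into nonempty sets $B_1,B_2$ with $\CC^{B_j}\subset U_j$. By the dimension bound, we may assume that $U_2=\CC^{B_2}$ and $U_1=\CC^{B_1}+\CC v$ with $v\in\CC^{B_2}$. Take any section whose support $S$ meets both $B_1$ and $B_2$; one exists by connectivity. Its modulations lie in $U_1$, and their restrictions to $B_2$ span $\CC^{S\cap B_2}$. Hence $v$ is a nonzero multiple of an impulse $\delta_{n_0}$ and $S\cap B_2=\{n_0\}$. So all edges from $B_1$ to $B_2$ end at $n_0$. As $U_1$ is proper, $B_2\ne\{n_0\}$. Then deleting $n_0$ disconnects $B$, a contradiction.

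(iii) Suppose that $\cS(P)\cap\cS(Q)=\{0\}$. For an active section $g$, the identity \eqref{parseval} then remains true when only the terms belonging to $P$ are kept. Compare the diagonal entries at a point $n$ with $g(n)\ne0$. We find that all $g_k$ belong to $P$ if $\delta_n\in P$, and that none does if $\delta_n\in Q$. By connectivity, $P$ or $Q$ is empty.

(iv) An antilinear bijection having all impulses as eigenvectors has the form $y\mapsto a\bar y$, where $a\in\CC^B$ has no zero entry. Suppose that all vectors in $\Phi_B$ are eigenvectors. If $\phi\in\Phi_B$ and $\phi(n)\phi(n')\ne0$, then $\phi(n)\overline{\phi(n')}$ divided by its conjugate equals $a(n)/a(n')$. Applying this to an active section $g$ and to $g_1$ gives $2(n-n')=0$ in $\ZZ_N$ for every edge within $B$. Hence $B=\{n,n+N/2\}$, and the same identity gives (P2).
\end{proof}

\section{Phase Retrieval with Unit Separation}\label{unit.section}

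For $L=1$ and signals ranging over all of $\CC^N$, the rank condition \eqref{rank} can be removed. The role of the graph is taken by the joint support of the ambiguity functions,
$$\Omega=\big\{\omega\in\ZZ_N^2:\ w_r^*\pi(\omega)w_r\ne0\ \text{for some } r\big\}.$$

\begin{theorem}\label{unit.thm}
Let $L=1$, $N\ge3$, and let ${\bf W}$ be any finite family of nonzero windows. Almost every $x\in\CC^N$ is retrievable, except in the following two cases, in which almost no $x$ is:
\begin{itemize}
\item[(a)] All windows are eigenvectors of one shift $\pi(\omega)$ with $\omega\ne0$.
\item[(b)] Up to scalar multiples, the vectors $\pi(\omega)w_r$, $\omega\in\ZZ_N^2$, $1\le r\le R$, form the union of two orthonormal bases.
\end{itemize}
Equivalently, almost every $x$ is retrievable if and only if $\Omega$ generates $\ZZ_N^2$ and $|\Omega|\ge2N$.
\end{theorem}

A single window that does not satisfy (a) has $N^2>2N$ nonproportional shifts, so it does not satisfy (b) either. For an odd prime $N$, the eigenvectors of a nontrivial shift are those of $\pi(0,1)$ or of some $\pi(1,k)$. We obtain the following result, cf. \cite[Theorem 1]{eldar} and \cite[Corollary III.2]{li}.

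\begin{corollary}
Let $L=R=1$ and $N\ge3$. Almost every $x\in\CC^N$ is retrievable if and only if the window is not an eigenvector of any $\pi(\omega)$, $\omega\ne0$. If $N$ is prime, the windows that fail are the multiples of the impulses and of the chirps $e^{2\pi i(an^2+bn)/N}$, $a,b\in\ZZ_N$.
\end{corollary}

The assumption $N\ge3$ is needed: for $N=2$, no real window separates $x$ from $\bar x$.

\begin{proof}[Proof of Theorem \ref{unit.thm}]
Let $\Phi_0$ be the set of the vectors $\pi(\omega)w_r$, normalized to unit length, and put $\cS=\cS(\Phi_0)$. Up to known factors, \eqref{data} consists of the numbers $|\phi^*\tilde x|$, $\phi\in\Phi_0$, where $\tilde x(n)=\overline{x(-n)}$. So we have to decide which signals $\Phi_0$ determines.

The shifts form an orthogonal basis of the $N\times N$ matrices. The group $\ZZ_N^2$ acts on matrices by conjugation with shifts, and these basis elements are eigenvectors for pairwise distinct characters. Therefore the complex span of $\cS$ is
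$$\CC\cS={\rm span}_\CC\{\pi(\omega):\ \omega\in\Omega\},$$
and $I\in\cS$, $\dim\cS=|\Omega|$. Condition (a) says that a nontrivial shift $\pi(\omega)$ commutes with $\cS$. This happens exactly when $\Omega$ does not generate $\ZZ_N^2$. In that case $\Phi_0$ does not separate $y$ from $\pi(\omega)y$, and these are nonproportional for almost every $y$. Condition (b) implies $|\Omega|\le2N-1$, and then Lemma \ref{count.lem} applies. It remains to prove that $\Phi_0$ determines almost every signal when (a) and (b) fail. The last assertion of the theorem then follows from Lemma \ref{count.lem}.

Call a finite set $\Phi\supset\Phi_0$ of unit vectors \emph{admissible} if it is invariant under all shifts, up to scalars, and $\cS(\Phi)=\cS$. It suffices to find an admissible set satisfying (i)--(iv). By Schur's lemma, an admissible set with $M$ elements satisfies
\begin{equation}\label{tight}
\sum_{\phi\in\Phi}\phi\phi^*=\frac MN I .
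\end{equation}
For $P\subset\Phi$, put $\lambda(P)=\rank P+\rank(\Phi\setminus P)-N$. This function is submodular and invariant under complementation \cite{oxley}. We claim that
\begin{equation}\label{conn}
\lambda(P)\ge1\quad\text{whenever } \emptyset\ne P\ne\Phi .
\end{equation}
Otherwise the spans of $P$ and $\Phi\setminus P$ are complementary. By \eqref{tight}, the Hermitian matrix $\frac NM\sum_{\phi\in P}\phi\phi^*$ is then the projection onto the first along the second, so the spans are orthogonal. This projection commutes with $\cS$, and hence with all shifts because $\Omega$ generates $\ZZ_N^2$. That contradicts irreducibility.

(i) Every orbit in $\Phi_0$ is a tight frame. So it has at least $N$ elements, with equality only for an orthonormal basis. If $\Phi_0$ is one orbit, it has $N^2$ elements since (a) fails. Otherwise it has more than $2N$ elements since (b) fails. Thus $M\ge2N+1$ for every admissible set.

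(ii) Suppose that (ii) fails for an admissible set. By \eqref{conn}, the set $P=\Phi\cap U_1$ has $\lambda(P)=1$, and both $P$ and its complement have rank at least two. Among the sets with $\lambda(P)=1$ and $2\le|P|\le M/2$, call those of least size \emph{atoms}. For an atom $P$, the space $Y_P=(\Phi\setminus P)^\perp$ has dimension $\rank P-1\ge1$. Testing \eqref{tight} on a unit vector of $Y_P$ gives $|P|\ge M/N>2$.

Distinct atoms $P,P'$ are disjoint. For if they meet, then $P\cap P'$, $P\cup P'$, $P\setminus P'$ and $P'\setminus P$ are nonempty proper subsets of $\Phi$, and submodularity gives
$$\lambda(P\cap P')+\lambda(P\cup P')\le2,\qquad\lambda(P\setminus P')+\lambda(P'\setminus P)\le2 .$$
By \eqref{conn}, $\lambda(P\cap P')=\lambda(P\setminus P')=1$. One of these two sets has at least two elements, contrary to the minimality of $P$.

The spaces $Y_P$ span a nonzero shift-invariant subspace, which must be $\CC^N$. Fix an atom $P$. For all other atoms, $Y_{P'}\subset P^\perp$. Hence $N\le\dim Y_P+N-\rank P=N-1$, which is absurd.

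(iii) Every admissible set has a unique finest partition $\Phi=\Phi_1\cup\cdots\cup\Phi_s$ for which $\cS$ is the direct sum of the spaces $\cS_j=\cS(\Phi_j)$. Its parts are the components of the matroid of the matrices $\phi\phi^*$ \cite{oxley}. Condition (iii) says that $s=1$. Choose $\Phi$ with the least $s$. Then
\begin{equation}\label{summand}
\text{every matrix } \psi\psi^*\in\cS \text{ lies in one of the spaces } \cS_j .
\end{equation}
Indeed, adjoin the normalized orbit of $\psi$ to $\Phi$. The new summands are sums of the old ones, and there are not fewer of them, so they are the same.

The group $\ZZ_N^2$ permutes the spaces $\cS_j$ and the matrices $I_j=\frac NM\sum_{\phi\in\Phi_j}\phi\phi^*$. The sum of the $I_j$ over an orbit is a positive multiple of $I$. Since the sum of the $\cS_j$ is direct, there is only one orbit. So the $\cS_j$ have a common stabilizer $\Lambda$ of index $s$. Let ${\mathcal A}$ be the $*$-algebra of matrices commuting with $\pi(\Lambda)$. It is spanned by the shifts that it contains, and it has dimension $s$.

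For $\omega\in\Omega$, write $\pi(\omega)=\sum_jE_j$ with $E_j\in\CC\cS_j$. Conjugation by a shift multiplies $\pi(\omega)$ by a scalar, and therefore permutes the $E_j$ up to the same scalar. Hence all $E_j$ are nonzero and lie in $\pi(\omega){\mathcal A}$. Being independent, they form a basis of that space. Thus $\CC\cS$ is closed under right multiplication by ${\mathcal A}$ and, by taking adjoints, under left multiplication. The case $\omega=0$ shows that ${\mathcal A}\cap\CC\cS_j=\CC I_j$.

Let $A\in{\mathcal A}$ and $\phi\in\Phi_j$. The matrix $(I+tA)\phi\phi^*(I+tA)^*$ lies in $\cS$. For small $t\in\CC$ it lies in $\cS_j$, by \eqref{summand} and continuity. Summing over $\phi\in\Phi_j$ and taking the coefficients of $t$ and $\bar t$ gives $AI_j,\ I_jA^*\in\CC I_j$. Consequently $I_1I_j\in\CC I_1\cap\CC I_j=\{0\}$ for $j\ne1$. So $\Phi_1$ is orthogonal to its complement, and \eqref{conn} forces $s=1$.

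(iv) Suppose that an antilinear bijection $C$ has every $\phi\in\Phi$ as an eigenvector. Then so does the linear map $C\pi(\omega)C^{-1}\pi(\omega)^{-1}$, which is therefore scalar by \eqref{conn}. Conjugating the relation $\pi(0,1)\pi(1,0)=e^{2\pi i/N}\pi(1,0)\pi(0,1)$ by $C$ now gives $e^{2\pi i/N}=e^{-2\pi i/N}$. This is false for $N\ge3$.
\end{proof}

\section{Proof of the Technical Lemma}\label{lemma.section}

We use the following theorem, which is Conjecture 1.1 of \cite{ghezzi} and is proved there. The case of points in general position is in \cite{green}.

\begin{theorem}[Green, Ghezzi]\label{ghezzi.thm}
Let ${\mathcal R}$ be the homogeneous coordinate ring of a finite set of distinct points spanning the complex projective space $\PP^\kappa$. Suppose that ${\rm Tor}_{\kappa-1}({\mathcal R},\CC)$, taken over the polynomial ring, is nonzero in degree $\kappa$. Then the points lie on a rational normal curve, or on the union of two linear subspaces whose dimensions are positive and add up to $\kappa$.
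\end{theorem}

\begin{proof}[Proof of Lemma \ref{frame.lem}]
Steps 1 and 2 reduce the lemma to showing that a certain space $H$ contains only constant vectors. If it contains more, Steps 3 and 4 produce points to which Theorem \ref{ghezzi.thm} applies. Steps 5 and 6 exclude its two alternatives.

By (ii), $\Phi$ spans $\CC^d$. For $c\in\RR^M$ and $P\subset\{1,\ldots,M\}$, put
$$\Sigma(c)=\sum_{j=1}^Mc_j\phi_j\phi_j^*,\qquad\Sigma_P(c)=\sum_{j\in P}c_j\phi_j\phi_j^*,\qquad U_P={\rm span}\{\phi_j:\ j\in P\}.$$
We call $c$ a \emph{stress} of $x$ if $\Sigma(c)x=0$.

\smallskip
\emph{Step 1: Positive semidefinite stresses.} Let ${\mathcal C}$ be the set of $c$ for which $\Sigma(c)$ is positive semidefinite and its kernel is spanned by a vector $x$ with $u_j:=\phi_j^*x\ne0$ for all $j$.

To see that ${\mathcal C}\ne\emptyset$, consider the rational functions $G_{jl}=\phi_j^*\Sigma(c)^{-1}\phi_l$ of $c\in(0,\infty)^M$. Let $P=\{j:G_{j1}\not\equiv0\}$, which contains $1$. For $j\notin P$ and $l\in P$, we have $0=\partial G_{j1}/\partial c_l=-G_{jl}G_{l1}$, so $G_{jl}\equiv0$. Thus $U_P$ is orthogonal to the remaining vectors in the inner product defined by $\Sigma(c)^{-1}$. By (ii), no vectors remain. Choose $c$ with all $G_{j1}\ne0$, and put $x=\Sigma(c)^{-1}\phi_1$. By the Cauchy--Schwarz inequality, subtracting $1/G_{11}$ from $c_1$ gives a point of ${\mathcal C}$ with kernel $\CC x$.

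At a point of ${\mathcal C}$, the least eigenvalue of $\Sigma(c)$ is simple and has gradient $|u|^2$. So ${\mathcal C}$ is a smooth hypersurface, its tangent vectors $\dot c$ are given by $\sum_j\dot c_j|u_j|^2=0$, and locally $x$ can be chosen to depend smoothly on $c$. Differentiating $\Sigma(c)x=0$ gives
\begin{equation}\label{variation}
\Sigma(c)\dot x=-\Sigma(\dot c)x=-\sum_j\dot c_ju_j\phi_j .
\end{equation}
Let $\dot c$ range over the tangent vectors supported on a nonempty set $P$. The right sides of \eqref{variation} then span $U_P\cap x^\perp$ over $\CC$, a space of dimension $\dim U_P-1$. Hence
\begin{equation}\label{span}
x\text{ and the corresponding vectors }\dot x\text{ span a space of dimension }\dim U_P .
\end{equation}
In particular, the vectors $x$ belonging to any nonempty open subset of ${\mathcal C}$ span $\CC^d$.

For $c\in{\mathcal C}$, define the following complex subspaces of $\CC^M$:
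$$F=\big\{(\phi_j^*y/u_j)_j:\ y\in\CC^d\big\},\qquad H=F\cap\bar F,\qquad T=F+\bar F .$$
They contain $\one=(1,\ldots,1)$. A vector $c'\in\RR^M$ is a stress of $x$ exactly when
\begin{equation}\label{stress}
\sum_jc'_j|u_j|^2\tau_j=0\quad\text{for all }\tau\in T .
\end{equation}
The dimensions of the coordinate projections $T|_P$ are lower semicontinuous in $c$. We restrict $c$ to a nonempty open set ${\mathcal U}\subset{\mathcal C}$ on which all of them, including $\dim T$, are constant. Put
$$\mu=\dim H-1,\qquad\nu=d-1-\mu,\qquad\kappa=\mu+2\nu=\dim T-1 .$$
If $\nu=0$, then $F=\bar F$ has a real basis. The corresponding vectors $y$ are the columns of an invertible matrix $Y$ with $Y^*\phi_j\in\bar u_j\RR^d$. The map $v\mapsto(Y^*)^{-1}\overline{Y^*v}$ then violates (iv). So $\nu\ge1$.

\smallskip
\emph{Step 2: The lemma holds if $\mu=0$.} This is the argument of \cite{connelly}. Let $f(y)=(|\phi_j^*y|^2)_j$. The annihilator of the range of the differential $Df(y)$ is the space of stresses of $y$. Also $\rank Df(y)\le2d-1$ for all $y$, since $Df(y)$ annihilates $iy$. For $c\in{\mathcal U}$, the rank at $x$ is $\dim T=2d-1$. By Cramer's rule, $c$ extends to a stress $c(y)$ of $y$ that depends rationally on the real and imaginary parts of $y$. Hence, for almost every $y$, we have $\rank Df(y)=2d-1$ and $\ker\Sigma(c(y))=\CC y$.

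The signals not determined by $\Phi$ form a semialgebraic set. If it has positive measure, then by semialgebraic choice and generic smoothness \cite{bcr} there is a smooth map $y\mapsto y'$ on a nonempty open set with $f(y')=f(y)$ and $y'\notin\CC y$. By the chain rule, the range of $Df(y)$ is contained in that of $Df(y')$. For almost every $y$ in this set, the two ranges are therefore equal. Then $c(y)$ is a stress of $y'$, so $y'\in\CC y$, a contradiction.

We assume from now on that $\mu\ge1$, and we derive a contradiction.

\smallskip
\emph{Step 3: Two identities.} Define a symmetric bilinear form by $\langle a,b\rangle=\sum_jc_j|u_j|^2a_jb_j$. If $a\in F$ corresponds to $y$, then $\langle a,\bar a\rangle=y^*\Sigma(c)y$. Together with \eqref{stress}, this gives
\begin{equation}\label{positive}
\langle\one,T\rangle=0,\qquad\langle a,\bar a\rangle>0\quad\text{for }a\in F\setminus\CC\one .
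\end{equation}
Let $\Theta=\{\theta\in T:\langle\theta,H\rangle=0\}$. Both $H$ and $\Theta$ are closed under conjugation. By \eqref{positive}, the form is nondegenerate on $H/\CC\one$, so
$$T=\Theta+H,\qquad\Theta\cap H=\CC\one,\qquad\dim\Theta=2\nu+1 .$$
Let $J$ be the linear map of $T/H=F/H\oplus\bar F/H$ that equals $1$ on the first summand and $-1$ on the second. We claim that
\begin{equation}\label{first}
\theta h\in T\quad\text{for all }\theta\in\Theta,\ h\in H,
\end{equation}
and that for each real $\theta\in\Theta$ there is $\xi\in\CC^M$ with
\begin{equation}\label{second}
\theta J(\theta h)-\xi h\in T\quad\text{for all }h\in H .
\end{equation}
By \eqref{first}, any representative of $J(\theta h)$ may be used in \eqref{second}.

Fix a real $\theta\in\Theta$, and write $\theta={\rm Im}\,a$, where $a\in F$ corresponds to $y$. The functional
$$b+b'\mapsto i\langle\theta,b\rangle-i\langle\theta,b'\rangle,\qquad b\in F,\ b'\in\bar F,$$
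is well defined on $T$ and commutes with conjugation. So it equals $\tau\mapsto\sum_j\sigma_j\tau_j$ for some $\sigma\in\RR^M$. Put $\dot c=\sigma/|u|^2-c\,{\rm Re}\,a$. Then
$$\sum_j\dot c_j|u_j|^2b'_j=-\langle a,b'\rangle\quad\text{for all }b'\in\bar F .$$
This says that $\Sigma(\dot c)x=-\Sigma(c)y$, and the choice $b'=\one$ shows that $\dot c$ is tangent to ${\mathcal C}$. Take a smooth curve in ${\mathcal U}$ through $c$ with velocity $\dot c$. By \eqref{variation}, we can scale $x(t)$ so that $\dot x=y$. The argument of $u(t)/u$ is then
$$\psi(t)=t\theta+t^2\psi_2+O(t^3).$$
Along the curve, $H$ is isomorphic to the space of pairs $(b,b')\in F\times\bar F$ with $e^{-i\psi(t)}b=e^{i\psi(t)}b'$, where $F$ is taken at $t=0$. The last equation can be written as
$$b-b'=i\tan\psi(t)\,(b+b').$$
Its solution space has constant dimension. Hence each $h\in H$ extends to a smooth solution $b=h+tb_1+t^2b_2+O(t^3)$, $b'=h+tb'_1+t^2b'_2+O(t^3)$. Comparing coefficients gives
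$$b_1-b_1'=2i\theta h,\qquad b_2-b_2'=i\theta(b_1+b_1')+2i\psi_2h .$$
The first equation proves \eqref{first}, because $\Theta$ is spanned by real vectors. It also shows that $b_1+b_1'$ represents $2iJ(\theta h)$. The second equation then proves \eqref{second} with $\xi=i\psi_2$.

\smallskip
\emph{Step 4: A syzygy.} The functionals $\tau\mapsto\tau_j$ define $M$ points of the space $\PP^\kappa$ whose linear forms are the elements of $T$. These points span $\PP^\kappa$. They are distinct, since their restrictions to $F$ are nonproportional. Their coordinate ring has ${\mathcal R}_1=T$ and ${\mathcal R}_2\subset\CC^M$. The space in Theorem \ref{ghezzi.thm} is the middle homology of the Koszul complex
$$\textstyle\bigwedge^\kappa T\longrightarrow\bigwedge^{\kappa-1}T\otimes T\longrightarrow\bigwedge^{\kappa-2}T\otimes{\mathcal R}_2 .$$
Regard its elements as functions $j\mapsto\gamma_j$ with values in the exterior algebra of $T$. The differential is then $\gamma_j\mapsto\iota_j\gamma_j$, where $\iota_j$ is contraction with the $j$-th functional.

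We follow the construction of Green and Lazarsfeld \cite[Appendix]{green}. Extend $\one$ to bases $\one,\theta^1,\ldots,\theta^{2\nu}$ of $\Theta$ and $\one,h^1,\ldots,h^\mu$ of $H$. Their union is a basis of $T$. Put $\alpha=\theta^1\wedge\cdots\wedge\theta^{2\nu}$, $\beta=h^1\wedge\cdots\wedge h^\mu$, and
$$\gamma_j=\one\wedge\iota_j\alpha\wedge\iota_j\beta-\alpha\wedge\iota_j\beta .$$
As functions of $j$, the nonzero coefficients of $\gamma_j$ are among $\pm\theta^ah^b$ and $\pm h^b$. They lie in $T$ by \eqref{first}. Since $\iota_j\one=1$, we have $\iota_j\gamma_j=0$, so $\gamma$ is a cycle.

Suppose that $\gamma_j=\iota_j(s\,\alpha\wedge\beta+\one\wedge\rho)$ for all $j$, where $s\in\CC$ and $\rho$ does not involve $\one$. The terms not involving $\one$ give
$$s\,\iota_j\alpha\wedge\beta+(s+1)\,\alpha\wedge\iota_j\beta+\rho=0 .$$
As functions of $j$, the three summands have coefficients in the spans of the $\theta^a$, of the $h^b$, and of $\one$, respectively. Hence $s=0=s+1$, which is impossible. So $\gamma$ is not a boundary, and Theorem \ref{ghezzi.thm} applies.

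\smallskip
\emph{Step 5: The points do not lie on two such subspaces.} Otherwise there is a partition of the indices into nonempty sets $P,Q$ with
\begin{equation}\label{separation}
\dim T|_P+\dim T|_Q\le\dim T+1,\qquad\dim T|_P<\dim T,\qquad\dim T|_Q<\dim T .
\end{equation}
These inequalities hold throughout ${\mathcal U}$. Let $Z$ be the space of stresses of $x$, and let $Z_P,Z_Q$ consist of those supported on $P,Q$. By \eqref{stress}, $\dim Z=M-\dim T$ and $\dim Z_P=|P|-\dim T|_P$, and likewise for $Q$. So $Z_P\oplus Z_Q$ has codimension at most one in $Z$.

By (iii), there is $c^0\in\RR^M$ with $\Sigma(c^0)=0$ and $S:=\Sigma_P(c^0)\ne0$. The vectors $x$ span $\CC^d$, so after shrinking ${\mathcal U}$ we have $Sx\ne0$. Then $c^0\in Z\setminus(Z_P\oplus Z_Q)$, and there is a real number $t=t(c)$ with $c-tc^0\in Z_P\oplus Z_Q$. In other words, the Hermitian matrices
$$A_P=\Sigma_P(c)-tS,\qquad A_Q=\Sigma_Q(c)+tS$$
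both annihilate $x$. The function $t$ is smooth because $Sx\ne0$. Differentiating $A_Px=0$ and multiplying by $x^*$ gives
$$\sum_{j\in P}\dot c_j|u_j|^2=\dot t\;x^*Sx .$$
The left side is nonzero for some tangent vector, so $x^*Sx\ne0$. Hence $\dot t=0$ for each tangent vector supported on $P$ or on $Q$.

If the tangent vector is supported on $P$, then $\dot A_Q=0$, and so $A_Q\dot x=0$. By \eqref{span}, $\rank A_Q\le d-\dim U_P$. Similarly $\rank A_P\le d-\dim U_Q$. As $A_P+A_Q=\Sigma(c)$ has rank $d-1$, we obtain $\dim U_P+\dim U_Q\le d+1$. By (ii), one of the two spaces, say $U_Q$, is $\CC^d$. Then $P=\{j\}$ is a single index, and by \eqref{separation} the space $T$ contains the $j$-th unit vector. Now \eqref{stress} gives $c^0_j=0$, contrary to $S\ne0$.

\smallskip
\emph{Step 6: The points do not lie on a rational normal curve.} Otherwise $T=v\,\Pol_\kappa$, where $v\in\CC^M$ has no zero entry, $z\in\CC^M$ has distinct entries, and $\Pol_e$ is the space of polynomials in $z$ of degree at most $e$. Let $\Pi$ be the monic polynomial with roots $z_1,\ldots,z_M$. By (i),
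\begin{equation}\label{many}
M\ge2d+1=\kappa+\mu+3\ge\kappa+4 .
\end{equation}

We first determine $H$ and $\Theta$, by an argument known for products of Reed--Solomon codes \cite{mirandola}. By Lagrange interpolation, the annihilator of $T$ for the form $\sum_ja_jb_j$ is $\Pol_e/(v\Pi'(z))$, where $e=M-\kappa-2\geq 2$. By \eqref{first}, its products with elements of $H$ annihilate $\Theta$. Writing $H\,\Pol_e$ for the span of the products, we get
$$\dim(H\,\Pol_e)\le M-\dim\Theta=\dim H+e<M .$$
A subspace that contains $\one$ and is invariant under multiplication by $z$ equals $\CC^M$. So the chain $H\subset H\,\Pol_1\subset\cdots\subset H\,\Pol_e$ increases strictly, and $\dim(H+zH)=\dim H+1$.

Consequently, for $h\in H$, each of the successive conditions $zh\in H,\ldots,z^\mu h\in H$ costs at most one dimension, and some $h\ne0$ satisfies all of them. If $h,zh,\ldots,z^\mu h$ were dependent, their span would be invariant under $z$ and would contain a unit coordinate vector. This is impossible, since a nonzero element of $T$ has at most $\kappa<M-1$ zeros. Thus $H=h\,\Pol_\mu$. The same reasoning applies with $H$ and $\Theta$ exchanged. As both spaces contain $\one$, there are polynomials $p,q$ that vanish at no $z_j$ such that
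$$H=\Pol_\mu/p,\qquad\Theta=\Pol_{2\nu}/q,\qquad T=\Pol_\kappa/(pq).$$
The last equality follows from \eqref{first} and a comparison of dimensions. Replacing $z$ by $1/(z-z_0)$ for a generic number $z_0$, we may assume that $\deg p=\mu$ and $\deg q=2\nu$.

The map $f/(pq)\mapsto f\bmod q$ identifies $T/H$ with the algebra ${\mathcal Q}=\CC[z]/(q)$. Thus $J$ acts on ${\mathcal Q}$, and we put $C=Jz-zJ$, where $z$ acts by multiplication. Let $\theta=\eta/q$ be a real element of $\Theta$. Let $f_0,f_1$ be the polynomials of degree less than $2\nu$ representing $J\eta$ and $J(z\eta)$. Apply \eqref{second} with $h=z/p$ and with $h=1/p$, and subtract $z$ times the second relation from the first. This eliminates $\xi$ and gives
$$\frac{\eta\,(f_1-zf_0)}{pq^2}\in T+zT=\frac{\Pol_{\kappa+1}}{pq}.$$
So there is a polynomial $f_2$ of degree at most $\kappa+1$ such that $\eta(f_1-zf_0)-qf_2$ vanishes at every $z_j$. This polynomial has degree at most $2\nu+\kappa+1$. By \eqref{many}, it equals $\Pi f_3$ with $\deg f_3\le2\nu-3$. Hence $\eta\,C\eta=\Pi f_3$ in ${\mathcal Q}$.

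The element $\Pi$ is invertible in ${\mathcal Q}$. For $f\in{\mathcal Q}$, let $\epsilon(f)$ be the coefficient of $z^{2\nu-1}$ in the reduced representative of $\Pi^{-1}f$. The symmetric form $(f,f')\mapsto\epsilon(ff')$ on ${\mathcal Q}$ is nondegenerate, as one sees by multiplying a nonzero representative by a suitable power of $z$. Every multiplication operator is symmetric for this form. The bound on $\deg f_3$ gives
$$\epsilon(\eta\,C\eta)=\epsilon(\eta\,zC\eta)=0 .$$
These quadratic identities hold for all real $\theta\in\Theta$. They therefore hold for all $\theta\in\Theta$, that is, for all $\eta\in{\mathcal Q}$. So $C$ and $zC$ are both skew-symmetric. The transpose of $zC$ is then both $-zC$ and $-Cz$, so $C$ commutes with $z$. Hence $C$ is a multiplication operator. Being symmetric and skew-symmetric, it is zero.

Thus $J$ commutes with $z$, and its eigenspaces $F/H$ and $\bar F/H$ are ideals of ${\mathcal Q}$ of dimension $\nu$. They are generated by divisors $q_1,q_2$ of $q$ of degree $\nu$, so that
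$$F=q_1\Pol_{\kappa-\nu}/(pq),\qquad\bar F=q_2\Pol_{\kappa-\nu}/(pq).$$
The vector $a=q_1(z)/q_2(z)$ satisfies $a\bar F=F$. Since $\one\in\bar F$, we have $a\in F$, and then $a\bar a\in F$. Therefore $\langle a,\bar a\rangle=\langle\one,a\bar a\rangle=0$, and $a$ is constant by \eqref{positive}. This gives $F=\bar F$, contrary to $\nu\ge1$.

Both alternatives of Theorem \ref{ghezzi.thm} are impossible. Hence $\mu=0$, and Step 2 completes the proof.
\end{proof}

\section{Conclusions}

Under the rank condition \eqref{rank}, the gap between the two graph conditions of \cite{li} closes, up to a null set of signals, on the side of the necessary condition. The only further obstructions are Pauli blocks, which need a window longer than $N-N/p$. For $L=1$ and $N\ge3$, almost every signal in $\CC^N$ is retrievable for all window families outside two explicit classes. These are uniqueness results, and they give no algorithm or error estimate. We have not classified the families with $L>1$ that violate \eqref{rank}.

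\begin{thebibliography}{99}

\bibitem{li} L. Li, C. Cheng, D. Han, Q. Sun and G. Shi, Phase retrieval from multiple-window short-time Fourier measurements, \emph{IEEE Signal Process. Lett.}, vol. 24, 2017; arXiv:1605.07046.

\bibitem{eldar} Y. C. Eldar, P. Sidorenko, D. G. Mixon, S. Barel and O. Cohen, Sparse phase retrieval from short-time Fourier measurements, \emph{IEEE Signal Process. Lett.}, vol. 22, 2015.

\bibitem{bojarovska} I. Bojarovska and A. Flinth, Phase retrieval from Gabor measurements, \emph{J. Fourier Anal. Appl.}, vol. 22, 2016.

\bibitem{bartusel23} D. Bartusel, Injectivity conditions for STFT phase retrieval on $\ZZ$, $\ZZ_d$ and $\RR^d$, \emph{J. Fourier Anal. Appl.}, vol. 29, 2023.

\bibitem{bartusel26} D. Bartusel, Uncertainty principles as a tool for STFT phase retrieval, arXiv:2605.31507, 2026.

\bibitem{jaganathan} K. Jaganathan, Y. C. Eldar and B. Hassibi, STFT phase retrieval: uniqueness guarantees and recovery algorithms, \emph{IEEE J. Sel. Topics Signal Process.}, vol. 10, 2016.

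\bibitem{bendory} T. Bendory, C.-Y. Cheng and D. Edidin, Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform, \emph{J. Fourier Anal. Appl.}, vol. 29, 2023.

\bibitem{beinert} R. Beinert and G. Plonka, Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain, \emph{Appl. Comput. Harmon. Anal.}, vol. 45, 2018; arXiv:1604.04493.

\bibitem{balan} R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, \emph{Appl. Comput. Harmon. Anal.}, vol. 20, 2006.

\bibitem{huang} M. Huang, Y. Rong, Y. Wang and Z. Xu, Almost everywhere generalized phase retrieval, \emph{Appl. Comput. Harmon. Anal.}, vol. 50, 2021.

\bibitem{xu} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003, 2026.

\bibitem{connelly} R. Connelly, Generic global rigidity, \emph{Discrete Comput. Geom.}, vol. 33, 2005.

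\bibitem{cgt} R. Connelly, S. J. Gortler and L. Theran, Generically globally rigid graphs have generic universally rigid frameworks, \emph{Combinatorica}, vol. 40, 2020.

\bibitem{jackson} B. Jackson and T. Jord\'an, Connected rigidity matroids and unique realizations of graphs, \emph{J. Combin. Theory Ser. B}, vol. 94, 2005.

\bibitem{ghezzi} L. Ghezzi, A generalization of the strong Castelnuovo lemma, \emph{J. Algebra}, vol. 323, 2010; arXiv:0811.3655.

\bibitem{green} M. Green, Koszul cohomology and the geometry of projective varieties, with an appendix by M. Green and R. Lazarsfeld, \emph{J. Differential Geom.}, vol. 19, 1984.

\bibitem{ght} S. J. Gortler, A. D. Healy and D. P. Thurston, Characterizing generic global rigidity, \emph{Amer. J. Math.}, vol. 132, 2010.

\bibitem{oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

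\bibitem{mirandola} D. Mirandola and G. Z\'emor, Critical pairs for the product Singleton bound, \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\end{thebibliography}

\end{document}
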